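# LogDR: Near-Optimal Zero-Shot Safety from Logarithmically Many Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic domain randomization makes a policy safe under model uncertainty, but it does not bound the reward that is lost. The best safe policy solves a non-rectangular robust constrained MDP over history-dependent policies, which is intractable in general. We prove that this problem has a polynomial-time approximation scheme whenever the simulators' worst-case one-step KL disagreement has a bounded sum along trajectories. The family of simulators needs no other structure. The main ingredient is statistical: $O(\log(|\mathcal S||\mathcal A|))$ sampled simulators reproduce the trajectory law of the whole randomization distribution for all history-dependent policies at once, whatever the horizon and the parameter dimension. This order is optimal.

## 1 Introduction

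A policy that is trained in simulation and deployed without further tuning must respect its safety budget in every system that the designer considers plausible. Ideally it should also collect as much reward as any other policy that does so.

As et al. (2025) address the first requirement with SPiDR, which adds a disagreement penalty to the cost in domain randomization. Their analysis leaves two questions open. First, it does not bound the reward sacrificed by the penalty, and avoiding that sacrifice appears to require the minimax problem that SPiDR was designed to bypass. Second, the guarantee concerns the full randomization distribution, whereas training uses finitely many sampled domains. A policy with memory could overfit those domains.

We show that the disagreement accumulated along a trajectory, which SPiDR uses as a penalty, answers both questions. When it is bounded, logarithmically many domains cannot be overfitted. Planning can then afford time exponential in the number of domains.

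**Our contribution.**

- We prove that $O(\log(|\mathcal S||\mathcal A|))$ domains suffice uniformly over all history-dependent policies (Theorem 4.1). Under a fourth-moment condition, the constant is exponential in the cumulative disagreement. Both dependences are necessary.
- We give LogDR, a polynomial-time algorithm whose output is safe in every simulator. Its reward is within $\delta$ of the best history-dependent policy that is safe with margin $\delta$ (Theorem 4.3).
- For arbitrary simulator families, we show that any fixed positive pessimism coefficient is compatible with safety and polynomial time (Corollary 4.4).

## 2 Related Works

**Provably robust algorithms.** Robust dynamic programming relies on rectangular uncertainty (Iyengar, 2005). For general polytopes, policy evaluation is NP-hard (Wiesemann et al., 2013) and exact discounted optimization is undecidable (Suilen and Pérez, 2026). The methods of Li et al. (2023) either take time exponential in the dimension or incur an error that grows with non-rectangularity. Kitamura et al. (2025) study robust constraints over stationary policies. We allow an arbitrary list of models, arbitrary accuracy and arbitrary memory.

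**Planning over many models.** Adaptive planning over a list of models is PSPACE-hard (Steimle et al., 2021). Chen et al. (2024) give positive results for models that are well *separated*. We treat the opposite regime, in which an episode generally cannot identify the model.

**Generalization across domains.** Chen et al. (2022) analyze domain randomization with the exact prior. For sampled tasks, the bound of Tamar et al. (2022) contains a transition ratio raised to the horizon, and that of Rimon et al. (2022) is exponential in the parameter dimension. For unstructured relative perturbations of size $H^{-1/2}$, these are exponential in $\sqrt H$ and in $|\mathcal S||\mathcal A|$, respectively. Our bound is logarithmic.

**Techniques.** For one fixed policy, Theorem 4.1 is a soft-covering statement (Han and Verdú, 1993). Our policies generalize the noisy decision trees of Ben-David and Blais (2020). Girish et al. (2021) analyze those trees one Fourier level at a time, paying a factor $\sqrt{\log n}$ per level for $n$ variables. We also expand by levels, but we bound Gaussian widths and avoid that factor. We use known links between projections and Gaussian width (Chatterjee, 2014; Pathak and Zhivotovskiy, 2026), the inequality of McMullen (1991) and Vitale (1996), and its coding interpretation (Mourtada, 2023). The outer loop of LogDR is standard multiplicative weights (Freund and Schapire, 1999). Its planner smooths the occupancy linear program (Altman, 1999).

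## 3 Problem Setting

**Constrained Markov decision process.** The state and action spaces are finite, and $n\triangleq|\mathcal S|^2|\mathcal A|\ge3$. An episode lasts $H$ steps from $s_0\sim\rho$. Rewards $r_t(s,a)$ and costs $c_t(s,a)$ are nonnegative, and each sums to at most $1$ along any trajectory. Let $\Pi$ be the set of randomized history-dependent policies.

Simulator $\xi\in\Xi$ has kernel $p_\xi$. Under $\pi$ it has trajectory law $\mathbb P^\pi_\xi$, expected reward $J_\xi(\pi)$ and expected cost $C_\xi(\pi)$. A distribution $\mu$ in the subscript denotes the average over $\xi\sim\mu$.

**Safe sim-to-real transfer.** The real system is an unknown member of the family, fixed during the episode; Section 4.3 discusses misspecification. The best reward compatible with zero-shot safety is
$$\mathrm{OPT}(d)\triangleq\max_{\pi\in\Pi}\ J_\mu(\pi)\quad\text{s.t.}\quad C_\xi(\pi)\le d\ \text{ for all }\xi\in\Xi. \tag{1}$$

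**Disagreement.** Fix a known reference kernel $\bar p$, such as the average kernel, with $p_\xi\ll\bar p$ for all $\xi$. For $x=(s,a,s')$ put $\varphi_\xi(x)\triangleq p_\xi(s'|s,a)/\bar p(s'|s,a)-1$, with $\varphi_\xi=0$ where $\bar p=0$. Define
$$\varepsilon(s,a)\triangleq\sup_\xi \mathrm{KL}\big(p_\xi(\cdot|s,a)\,\|\,\bar p(\cdot|s,a)\big),\qquad \varepsilon_4(s,a)\triangleq\sup_\xi\big(\mathbb E_{s'\sim\bar p}\,\varphi_\xi(x)^4\big)^{1/2}.$$
Since KL is at most $\chi^2$, we have $\varepsilon\le\varepsilon_4$.

**Assumption 3.1 (Bounded cumulative disagreement).** For a known $I>0$, every trajectory that is possible under $\bar p$ satisfies $\sum_{t<H}\varepsilon(s_t,a_t)\le I$. The *strong form* of the assumption has $\varepsilon_4$ in place of $\varepsilon$.

The mild-gap assumption of As et al. (2025), with KL radius $\varepsilon$, gives $I=\varepsilon H$. After truncating the horizon, this covers discounted problems with $\varepsilon=O(1-\gamma)$. For discretized Gaussian dynamics with mean $f_\xi$ and noise level $\sigma$, we have $\varepsilon(s,a)\le\sup_\xi|f_\xi-\bar f|^2/2\sigma^2$, a worst-case counterpart of SPiDR's ensemble variance.

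This regime is not perturbative. It permits one-step discrepancies of order $H^{-1/2}$, whose sum in a simulation lemma diverges with $H$. It even permits mutually singular trajectory laws.

## 4 LogDR for Safe Zero-Shot Sim-to-Real Transfer

### 4.1 Domain Randomization

**Few domains suffice.** Let $\mu_N$ be the empirical distribution of $N$ independent draws from $\mu$.

**Theorem 4.1.** *There is a computable function $\Gamma(I,\delta)$ such that, under Assumption 3.1, for every $\mu$, every $\delta\in(0,1)$ and every $N\ge\Gamma(I,\delta)\log n$,*
$$\mathbb E\,\sup_{\pi\in\Pi}\ \mathrm{TV}\big(\mathbb P^\pi_{\mu_N},\mathbb P^\pi_\mu\big)\le\delta .$$
*Under the strong form, one may take $\Gamma(I,\delta)=(6e^{\kappa I}/\delta)^{10}$ for an absolute constant $\kappa$.*

The policy may depend on the sample, and $\Xi$ may be infinite. Appendix A shows that $e^{\Omega(I)}\log n$ domains are necessary. It also shows that the theorem fails if the supremum over $\xi$ is moved outside the sum in Assumption 3.1. The stepwise worst case, which SPiDR introduces as a conservative surrogate, is therefore essential here.

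**Why memory does not overfit.** Collect a policy's values in the $N$ domains into a vector, and expand it around $\bar p$. Each term of the expansion averages products of a one-step likelihood ratio, for which there are $n$ choices, and an increment of the previous term.

The difficulty is that the increments are numerous and small. Confining a process to a small set does not obviously restrict their directions. Lemma B.2 shows that it nearly does: up to a small total squared error, the increments are preserved by the Jacobian of a smoothed projection onto that set. This Jacobian has small trace, and it depends on the policy only through a noisy channel of small capacity.

### 4.2 Algorithm Design

**Planning on the sample.** A grid over beliefs would cost $H^{O(N)}$, which is superpolynomial for $N\asymp\log n$. We instead perturb the vector of log-likelihoods once, at the start of the episode. The occupancy densities then lie exactly in a space whose dimension does not depend on $H$. Appendix C proves the following.

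**Lemma 4.2.** *Under Assumption 3.1, let $V_i\in\{J_{\xi_i},C_{\xi_i}\}$ for $i\le N$, and let $\sum_i|w_i|\le1$. A policy maximizing $\sum_iw_iV_i$ over $\Pi$ to within $\delta$ can be computed and executed in time $\Lambda(I,\delta)^N\mathrm{poly}(n,H)$. Under the strong form, $\Lambda=(2e^I/\delta)^{O(1)}$.*

**The algorithm.** Let $|\Xi|=M$ and $0<\delta\le d\le1$. For a target reward $v$, define the violations
$$g_0(\pi)=v-J_\mu(\pi),\qquad g_\xi(\pi)=C_\xi(\pi)-(d-\delta).$$

> **Algorithm 1: LogDR (Logarithmic Domain Randomization)**
>
> **Input:** budget $d$, accuracy $\delta$, confidence parameter $\alpha$.
>
> **Init:** $\delta_0=\delta/11$, $N=\lceil\Gamma(I,\delta_0)\log n\rceil$, $T=\lceil\delta_0^{-2}\log(M+1)\rceil$.
>
> For each $v\in\delta_0\mathbb Z\cap[0,1]$, make $\lceil\log_2(2/\alpha)\rceil$ independent runs. In round $j=1,\dots,T$ of a run:
>
> 1. Set $q_e\propto\exp\big(\delta_0\sum_{i<j}\hat g_e(\pi_i)\big)$ for $e\in\{0\}\cup\Xi$. Let $\nu$ be $q$ conditioned on $\Xi$.
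> 2. Draw $N$ domains from $\mu$ and $N$ from $\nu$.
> 3. Use Lemma 4.2 to find $\pi_j$ maximizing $q_0J_{\mu_N}-(1-q_0)C_{\nu_N}$ to within $\delta_0$.
> 4. Use rollouts to form estimates $\hat g_e(\pi_j)$ of accuracy $\delta_0$, for all $e$.
>
> Accept the run if $\max_e T^{-1}\sum_j\hat g_e(\pi_j)\le9\delta_0$.
>
> **Return** the uniform mixture $\tilde\pi$ of $\pi_1,\dots,\pi_T$ from an accepted run with the largest $v$.

### 4.3 Safety and Performance Guarantee

We count elementary operations on reals, including sampling, at unit cost. Linear programs are solved over the rationals.

**Theorem 4.3.** *Suppose that Assumption 3.1 holds and that (1) is feasible with budget $d-\delta$. With probability at least $1-\alpha$, LogDR returns a policy with*
$$C_\xi(\tilde\pi)\le d\ \text{ for every }\xi\in\Xi,\qquad J_\mu(\tilde\pi)\ge\mathrm{OPT}(d-\delta)-\delta .$$
*It runs in time $n^{\Gamma'(I,\delta)}\,\mathrm{poly}(M,H,\log(2/\alpha))$. Under the strong form, $\Gamma'=e^{O(1+I)}\delta^{-11}$.*

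If some policy is safe with margin $\zeta\ge\delta$, mixing with it shows that $\mathrm{OPT}(d-\delta)\ge\mathrm{OPT}(d)-\delta/\zeta$. Without Assumption 3.1, we obtain a guarantee in terms of each competitor's own disagreement, $U_\xi(\pi)\triangleq\mathbb E^\pi_\xi\sum_t\varepsilon(s_t,a_t)$.

**Corollary 4.4.** *Fix $\lambda,\delta>0$ and consider any finite family. Call $\pi$ admissible if $C_\xi(\pi)+\lambda U_\xi(\pi)\le d-\delta$ for all $\xi$. If an admissible policy exists, then in polynomial time, with probability at least $1-\alpha$, one can find $\tilde\pi$ such that $\max_\xi C_\xi(\tilde\pi)\le d$ and*
$$J_\mu(\tilde\pi)\ge J_\mu(\pi)-\lambda U_\mu(\pi)-\delta\quad\text{for every admissible }\pi .$$

In SPiDR, $\lambda$ must be large enough to ensure safety. Here it only trades running time against reward.

**Beyond a finite list.** If the real kernel $p^\star$ is within total variation $b(s,a)$ of some $p_\xi$, a coupling gives $C_{p^\star}(\pi)\le C_\xi(\pi)+\mathbb E^\pi_\xi\sum_tb(s_t,a_t)$. Only this residual mismatch needs a safety margin.

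If $\Xi$ is infinite, run LogDR on $M\ge\Gamma(I,\beta\delta)\log n$ draws from $\mu$. The probability that the output is safe on these draws, yet costs more than $d+\delta$ on a fresh draw, is at most $\beta$ (Appendix B.4).

## 5 Conclusions

Bounded cumulative disagreement makes near-optimal zero-shot safety tractable both statistically and computationally, without rectangularity, separation or a low-dimensional parameter. These are complexity results, and our constants are far too large for practical use, especially under the KL assumption. Under the strong form, the sample bound is tight in $n$ and up to the constant in $e^{\Theta(I)}$, but we have not optimized its dependence on $\delta$. Under Gap-ETH, the best exponent of the running time lies between $\Omega(I)$ and $e^{O(I)}$. Determining it remains open.

# Appendix

## A Failure Modes of Domain Randomization

In the first two examples, a state records the time and the last emitted bit. Actions are strings $a\in\{0,1\}^b$, the reference kernel emits fair bits, and $\mu$ is uniform. We write $\Xi'$ for the sampled set.

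**Example A.1 (Too few domains).** *For each integer $I\ge1$, there is a family satisfying the strong form in which accuracy $1/2$ in Theorem 4.1 requires $N\ge2^{I-2}\log_2|\mathcal A|$.*

*Proof.* Let $\Xi=\{0,1\}^{I-1}\times[b]$. Simulator $(j,i)$ emits the bits of $j$ and then the $i$-th bit of the current action. Each of the $I$ steps has $\varepsilon_4=1$. A policy can read $j$ and play the indicator of $\{i:(j,i)\in\Xi'\}$. The last bit then equals $\mathbb 1\{\xi\in\Xi'\}$, so the total variation is at least $1-N/(2^{I-1}b)$. ∎

**Example A.2 (The supremum must be inside the sum).** *There is a family that requires $\Omega(\log^2n)$ domains, although each simulator has cumulative KL divergence $2\log2$.*

*Proof.* Let $\Xi=[b]^2$. At step $t\le b$, simulator $(j,i)$ emits the $i$-th bit of the action if $t=j$, and a fair bit otherwise. At step $b+1$ it emits the $j$-th bit of the action. Play the indicator of $\{i:(t,i)\in\Xi'\}$ at step $t$, and finally play the string of observed bits. The last bit again equals $\mathbb 1\{\xi\in\Xi'\}$, so accuracy $1/2$ requires $N\ge b^2/2$. ∎

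**Proposition A.3.** *Under randomized Gap-ETH, the guarantee of Theorem 4.3 with $\delta=0.1$ cannot be achieved in time $f(I)(nMH)^{o(I)}$ for any $f$, even under the strong form.*

*Proof.* Under this hypothesis, Max $k$-Coverage cannot be approximated within any constant factor above $1-1/e$ in time $f(k)\cdot\mathrm{size}^{o(k)}$, even if $k$ sets cover everything (Manurangsi, 2020, Corollary 2).

Let the simulators be the elements, with $\mu$ uniform, and let the actions be the sets. During $k$ steps, the state moves from "uncovered" to an absorbing "covered" state when the chosen set contains $\xi$. Ending covered earns reward $1$, and all costs vanish. With $\bar p$ uniform on the two successors of "uncovered", the strong form holds with $I=k$. Running a policy of value at least $0.9$ along the uncovered history produces $k$ sets with expected coverage at least $0.9$. ∎

## B Proofs

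### B.1 Preliminaries

**Lemma B.1 (Clipping).** *Under Assumption 3.1, let $B=e^{I/\delta}$. There are kernels $p'_\xi=\bar p\,(1+\varphi'_\xi)$ with $|\varphi'_\xi|\le B$ and $\mathbb E_{\bar p}(\varphi'_\xi)^2\le2B\varepsilon(s,a)$. Under every policy, their trajectory laws are within total variation $\delta$ of the original ones.*

*Proof.* Put $\varphi'=\min(\varphi,B-1)+\mathbb E_{\bar p}(\varphi-B+1)_+$. It is centered and lies in $[-1,B]$. The convex function $\psi(u)=(1+u)\log(1+u)-u$ satisfies $\mathbb E_{\bar p}\psi(\varphi)\le\varepsilon$, and
$$\psi(u)\ge\frac{\min(u,B-1)^2}{2B},\qquad \psi(u)\ge(u-B+1)_+\log B .$$
The first inequality gives the second-moment bound. The second bounds the one-step total variation by $\delta\varepsilon(s,a)/I$. Coupling step by step finishes the proof. ∎

We may thus work with a function $\upsilon(s,a)$ such that $\mathbb E_{\bar p}\varphi_\xi^2\le\upsilon$ and $\sum_t\upsilon(s_t,a_t)\le I'$, in one of two cases:

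- **Strong case:** $\upsilon=\varepsilon_4$, $I'=I$ and $\mathbb E_{\bar p}\varphi_\xi^4\le\upsilon^2$.
- **Clipped case:** $\upsilon=2B\varepsilon$, $I'=2BI$ and $|\varphi_\xi|\le B$.

**Notation and standard facts.** We write $|\cdot|$ for the Euclidean norm and $\odot$ for the coordinatewise product, and we read $0/0$ as $0$. Let $g,Z$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $w(K)=\mathbb E\sup_{k\in K}\langle g,k\rangle$.

The projection $P$ onto a compact convex set $K$ is the gradient of a convex function. Its Jacobian exists almost everywhere and is symmetric, with $0\preceq\nabla P\preceq\mathrm{Id}$. Moreover,
$$|P(y)-P(y')|^2\le\langle y-y',P(y)-P(y')\rangle. \tag{2}$$
The McMullen–Vitale inequality (Vitale, 1996) states that
$$\mathbb E\exp\sup_{k\in K}\big(\langle Z,k\rangle-|k|^2/2\big)\le e^{w(K)}. \tag{3}$$

**Reduction to a Gaussian width.** Fix $\xi_1,\dots,\xi_N$. Let $\mathcal K$ consist of the vectors $(\mathbb E^\pi_{\xi_i}f)_{i\le N}$, where $\pi$ is deterministic and $f$ maps trajectories to $[0,1]$. Randomized policies are mixtures of deterministic ones.

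By symmetrization, the expectation in Theorem 4.1 is at most twice the expected normalized Rademacher average of $\mathcal K$. That average is at most $\sqrt{\pi/2}\,w(\mathcal K)/N$ (Ledoux and Talagrand, 1991), and clipping changes it by at most $\delta$. It therefore suffices to bound $3w(\mathcal K)/N$ for every sample, adding $2\delta$ in the clipped case.

**Killing.** Set $\kappa=168^2$ and $h=1/\kappa$. Run $\pi$ under $\bar p$, and write $\upsilon_t=\upsilon(s_t,a_t)$ and $x_t=(s_t,a_t,s_{t+1})$. Let $\iota_0=1$, and let $\iota_{t+1}$ be $\iota_t$ times a fresh Bernoulli variable of mean $e^{-\kappa\upsilon_t}$. These coins do not affect the trajectory. Let $\mathbb E_t$ condition on $s_0,\iota_0,\dots,s_t,\iota_t$.

With $\varphi(x)=(\varphi_{\xi_i}(x))_{i\le N}$, put $\varphi_t=\iota_{t+1}\varphi(x_t)$ and $v_t=\iota_te^{-\kappa\upsilon_t}\upsilon_t$. Since $ue^{-u}\le1-e^{-u}$, we have $v_t\le h\,\mathbb E_t[\iota_t-\iota_{t+1}]$. Hence
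$$\mathbb E_t\varphi_t=0,\qquad\max_i\mathbb E_t\varphi_{t,i}^2\le v_t,\qquad\mathbb E_t\sum_{u\ge t}v_u\le h. \tag{4}$$
All sums over $u$ end at $H-1$.

**A norm on processes.** For an adapted $\mathbb R^N$-valued process $z$, put $\bar z_u=\mathbb E_uz_{u+1}$ and $\Delta_u=z_{u+1}-\bar z_u$. Define
$$\|z\|=\max_t\operatorname{ess\,sup}\ \mathbb E_t\Big[|z_H|+\sum_{u\ge t}|z_u-\bar z_u|\Big],$$
$$(\mathcal Tz)_t=\mathbb E_t\sum_{u\ge t}\varphi_u\odot z_{u+1}=\mathbb E_t\sum_{u\ge t}\varphi_u\odot\Delta_u .$$
Note that $|z_t|\le\|z\|$.

Suppose that $z'_t=\mathbb E_t\sum_{u\ge t}X_u\odot X'_u$, where $\max_i\mathbb E_uX_{u,i}^2\le A_1^2v_u$ and $\mathbb E_t\sum_{u\ge t}|X'_u|^2\le A_2^2$ for all $t$. Cauchy–Schwarz in each coordinate gives $|z'_u-\bar z'_u|^2\le A_1^2v_u\mathbb E_u|X'_u|^2$. A second application, with (4), gives
$$\|z'\|\le A_1A_2\sqrt h. \tag{5}$$

**The expansion.** Let $Y=\iota_H\exp\big(\kappa(\sum_t\upsilon_t-I')\big)f\in[0,1]$. Define $k_t=\mathbb E_t\big[Y\prod_{u\ge t}(\mathbf 1+\varphi_u)\big]$, with a coordinatewise product. Averaging over the coins and changing measure gives
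$$(\mathbb E^\pi_{\xi_i}f)_{i\le N}=e^{\kappa I'}\,\mathbb Ek_0. \tag{6}$$
Also $k_t=\mathbb E_t[(\mathbf 1+\varphi_t)\odot k_{t+1}]$, so $k=k^\circ+\mathcal Tk$ with $k^\circ_t=(\mathbb E_tY)\mathbf 1$. Since $(\mathcal Tz)_t$ involves only later times, $\mathcal T^{H+1}=0$. Therefore
$$k=\sum_{\ell\ge0}\mathcal T^\ell k^\circ. \tag{7}$$

**Containers.** A *container* $(K,\theta,W)$ is a compact convex set $K\ni0$ inside the centered ball of radius $\theta$, with $w(K)\le\theta W$ and $W\ge\sqrt{\log n}$. It *holds* $z$ if $\|z\|\le\theta$ and $z_t\in K$ almost surely for all $t$. For example, $([0,1]\mathbf 1,\sqrt N,\sqrt{\log n})$ holds $k^\circ$. Every container below is constructed independently of $\pi$ and $f$.

### B.2 The Increments of a Confined Process

Fix a container $(K,1,W)$ and $\eta\in(0,1]$, and let $P$ project onto $K$. Set
$$\sigma=\eta^4/W,\qquad R=W/\sigma\ge\log n,\qquad \bar P(k)=\mathbb E P(k+\sigma Z).$$
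For a process $z$ held by the container, put $e_u=\bar P(z_{u+1})-\bar P(\bar z_u)$.

**Lemma B.2.**

1. *For all $t$, $\ \mathbb E_t\sum_{u\ge t}|\Delta_u|^2\le3$ and $\mathbb E_t\sum_{u\ge t}|\Delta_u-e_u|^2\le4\eta^2$.*
2. *For all $k\in K$, $\ \operatorname{tr}\nabla\bar P(k)\le R$.*
3. *If at most $n$ functions $F_j(y,g)$ satisfy $\mathbb E_ge^{F_j(y,g)}\le1$ for almost every $y$, then*
$$\mathbb E_g\sup_{j,\;k\in K}\mathbb E_ZF_j(k+\sigma Z,g)\le2R .$$

*Proof.* Let $\Phi$ be smooth and convex, with Bregman divergence $D_\Phi$. Since $\mathbb E_u\Delta_u=0$, we have $\mathbb E_uD_\Phi(z_{u+1},\bar z_u)=\mathbb E_u\Phi(z_{u+1})-\Phi(\bar z_u)$. Both $z_u$ and $\bar z_u$ lie in $K$. Telescoping and using $\|z\|\le1$ gives
$$\mathbb E_t\sum_{u\ge t}D_\Phi(z_{u+1},\bar z_u)\le\max_K\Phi-\min_K\Phi+\max_K|\nabla\Phi|. \tag{8}$$
The choice $\Phi=|\cdot|^2/2$ proves the first bound.

Next take $\Phi(k)=\frac12\mathbb E\operatorname{dist}(k+\sigma Z,K)^2$. It is convex, and its gradient $k-\bar P(k)$ is $1$-Lipschitz. For $k\in K$,
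$$\Phi(k)=\tfrac12N\sigma^2-\mathbb E\max_{k'\in K}\big(\sigma\langle Z,k'-k\rangle-\tfrac12|k'-k|^2\big),$$
and the last expectation lies in $[0,\sigma W]=[0,\eta^4]$. By (2) and $P(k)=k$,
$$|\nabla\Phi(k)|^2\le\mathbb E|P(k+\sigma Z)-k|^2\le\sigma\,\mathbb E\langle Z,P(k+\sigma Z)\rangle\le\eta^4 .$$
The right side of (8) is thus at most $2\eta^2$. Convex functions with $1$-Lipschitz gradient satisfy $|\nabla\Phi(y)-\nabla\Phi(y')|^2\le2D_\Phi(y,y')$. Since $\Delta_u-e_u=\nabla\Phi(z_{u+1})-\nabla\Phi(\bar z_u)$, part 1 follows.

Gaussian integration by parts gives $\operatorname{tr}\nabla\bar P(k)=\mathbb E\langle Z,P(k+\sigma Z)\rangle/\sigma\le R$, which is part 2.

For part 3, let $q(y)$ be the supremum over $k\in K$ of the density of $k+\sigma Z$ at $y$. Applying (3) to $K/\sigma$ gives $\int q\le e^R$. By Jensen's inequality, simultaneously for all $j$ and $k\in K$,
$$\mathbb E_ZF_j(k+\sigma Z,g)\le\log\sum_{j'}\int e^{F_{j'}(y,g)}q(y)\,dy .$$
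By Jensen again, the expectation of the right side is at most $\log n+R\le2R$. ∎

Part 1, applied to the unit ball, and (5) show that $\|\mathcal Tz\|\le\sqrt{3h}\,\|z\|$ for every $z$.

### B.3 Proof of Theorem 4.1

#### The strong case

**Lemma B.3.** *For each container $(K,\theta,W)$ there are containers $(K_j,\ 2^{-j}\theta/14,\ 16^jW)$, $j\ge1$, with the following property. If the first holds $z$, then $\mathcal Tz=\sum_jz^{(j)}$, where the $j$-th holds $z^{(j)}$.*

*Proof.* By scaling, assume $\theta=1$. For $\eta<1$, obtain $\varphi^\eta(x)$ from $\varphi(x)$ by zeroing the coordinates of magnitude above $\sqrt{\upsilon(s,a)}/\eta$. By the fourth-moment bound, each coordinate of $\varphi-\varphi^\eta$ has second moment at most $\eta^2\upsilon$. Put $\varphi_u^\eta=\iota_{u+1}\varphi^\eta(x_u)$ and
$$z^\eta_t=\mathbb E_t\sum_{u\ge t}\varphi_u^\eta\odot e_u .$$
Write $\varphi_u\odot\Delta_u-\varphi^\eta_u\odot e_u=(\varphi_u-\varphi_u^\eta)\odot\Delta_u+\varphi_u^\eta\odot(\Delta_u-e_u)$. Then (5) and Lemma B.2(1) yield
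$$\|\mathcal Tz-z^\eta\|\le(\sqrt3+2)\eta\sqrt h\le4\eta\sqrt h. \tag{9}$$

Let $\psi_x=\eta\varphi^\eta(x)/\sqrt{\upsilon(s,a)}\in[-1,1]^N$ and
$$Q(g)=\sup_{x,\;k\in K}\ (g\odot\psi_x)^\top\nabla\bar P(k)\,(g\odot\psi_x).$$
For $0\preceq A\preceq\mathrm{Id}$, we have $\mathbb Ee^{g^\top Ag/4}=\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}$. Lemma B.2(3) therefore applies to
$$F_x(y,g)=\tfrac14(g\odot\psi_x)^\top\nabla P(y)(g\odot\psi_x)-\tfrac12\operatorname{tr}\nabla P(y).$$
Together with Lemma B.2(2), it gives $\mathbb EQ\le10R=10W^2/\eta^4$.

We have $e_u=\int_0^1\nabla\bar P(\bar z_u+y\Delta_u)\Delta_u\,dy$, and the segment of integration lies in $K$. Hence $\langle g\odot\psi_x,e_u\rangle\le\sqrt{Q(g)}\,|\Delta_u|$. For every $g$, it follows that
$$\langle g,z_t^\eta\rangle\le\frac{\sqrt{Q(g)}}\eta\ \mathbb E_t\sum_{u\ge t}\iota_{u+1}\sqrt{\upsilon_u}\,|\Delta_u|\le\frac{\sqrt{3hQ(g)}}\eta .$$
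So $z^\eta$ takes values in the symmetric convex set
$$K^\eta=\big\{y:\langle g,y\rangle\le\sqrt{3hQ(g)}/\eta\ \text{ for all }g\big\},$$
whose width is at most $6\sqrt h\,W/\eta^3$.

For $\eta=1$, define instead $z^1=0$ and $K^1=\{0\}$; then (9) still holds. Put $z^{(j)}=z^{2^{-j}}-z^{2^{1-j}}$. By (9), these processes sum to $\mathcal Tz$, and $\|z^{(j)}\|\le12\sqrt h\,2^{-j}=2^{-j}/14$. Let $K_j$ be the intersection of $K^{2^{-j}}+K^{2^{1-j}}$ with the ball of this radius. Its width is at most $12\sqrt h\,8^jW=(2^{-j}/14)\,16^jW$. ∎

Apply the lemma repeatedly to (7). This writes $k$ as an absolutely convergent sum indexed by finite sequences $(j_1,\dots,j_\ell)$. With $m=j_1+\dots+j_\ell$, the corresponding container has
$$\theta=14^{-\ell}2^{-m}\sqrt N,\qquad W=16^m\sqrt{\log n}.$$
Its width is at most $\theta\min(W,\sqrt N)\le\theta W^{1/5}N^{2/5}$. Containers are convex, so $\mathbb Ek_0$ lies in their sum. Since $\sum_{j\ge1}2^{-j/5}<7$, equation (6) gives
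$$w(\mathcal K)\le e^{\kappa I}N^{9/10}(\log n)^{1/10}\sum_{\ell\ge0}\Big(\frac1{14}\sum_{j\ge1}2^{-j/5}\Big)^\ell\le2e^{\kappa I}N\Big(\frac{\log n}N\Big)^{1/10}.$$
This proves the theorem under the strong form.

#### The clipped case

Now $\varphi$ may have rare coordinates much larger than $\sqrt\upsilon$. We must average over the next state before taking the supremum over $k$.

**Lemma B.4.** *Let $(K,1,W)$ be a container with $\omega=W/\sqrt N\le1$, and let $\eta\in(0,1]$. Put $\omega'=\min(1,7B\eta^{-4}\omega^{1/3})$. There is a container $(K',1,\omega'\sqrt N)$ such that, whenever the first holds $z$, the second holds some $z'$ with $\|\mathcal Tz-z'\|\le\eta$.*

*Proof.* Take $z'_t=\mathbb E_t\sum_{u\ge t}\varphi_u\odot e_u$. Since $|e_u|\le|\Delta_u|$, (5) gives $\|z'\|\le1$ and $\|\mathcal Tz-z'\|\le2\eta\sqrt h\le\eta$. Set $\tau=\omega^{-1/3}/\sqrt N$, and define $G_{s,a}\ge0$ and $Q$ by
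$$G_{s,a}(y,g)^2=\frac{\mathbb E_{s'\sim\bar p}\,|P(y+\tau g\odot\varphi(x))-P(y)|^2}{\tau^2\upsilon(s,a)},\qquad Q(g)=\sup_{s,a,\;k\in K}\mathbb E_ZG_{s,a}(k+\sigma Z,g)^2 .$$

*Step 1: the container.* For any $y,p,\Delta\in\mathbb R^N$, let $c=P(y+\Delta)-P(y+\tau p)$. By (2), $\tau\langle p,c\rangle\le\langle\Delta,c\rangle-|c|^2\le|\Delta|^2/4$. Thus
$$\langle p,P(y+\Delta)-P(y)\rangle\le|p|\,|P(y+\tau p)-P(y)|+\frac{|\Delta|^2}{4\tau} .$$
Substitute $y=\bar z_u+\sigma Z$, $p=g\odot\varphi_u$ and $\Delta=\Delta_u$. The point $\bar z_u\in K$ is determined before step $u$, so Cauchy–Schwarz gives
$$\mathbb E_u\langle g\odot\varphi_u,e_u\rangle\le\tau v_u|g|\sqrt{Q(g)}+\frac{\mathbb E_u|\Delta_u|^2}{4\tau} .$$
Summing, $\langle g,z'_t\rangle\le\tau|g|\sqrt{Q(g)}+1/\tau$ for every $g$. Let $K'$ be the part of the unit ball satisfying all these inequalities. Then
$$w(K')\le\tau\sqrt{N\,\mathbb EQ}+1/\tau. \tag{10}$$

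*Step 2: concentration.* The function $G=G_{s,a}(y,\cdot)$ is $1$-Lipschitz, because $P$ is and $\mathbb E_{s'}\varphi_i^2\le\upsilon$. Gaussian concentration gives $\mathbb E_ge^{(G-\mathbb E_gG)^2/4}\le\sqrt2$. Hence Lemma B.2(3) applies to $F_{s,a}=G^2/8-\mathbb E_gG^2/4-1$. Since $R\ge1$,
$$\mathbb EQ\le24R+2\sup_{s,a,\;k\in K}\mathbb E_{Z,g}\,G_{s,a}(k+\sigma Z,g)^2. \tag{11}$$

*Step 3: the mean.* Fix $x$ and $k\in K$. Put $b_i=\varphi_i(x)^2$ and, for real $t\ge0$,
$$Y_t=k+\sigma Z+\sqrt t\,g\odot\varphi(x),\qquad S(t)=\sum_ib_i\,\mathbb E\,\partial_iP_i(Y_t).$$
By (2) and integration by parts in $g$, we have $\mathbb E|P(Y_{\tau^2})-P(Y_0)|^2\le\tau^2S(\tau^2)$.

Write $P=\nabla\Psi$, $\sigma_i^2=\sigma^2+tb_i$ and $\zeta_i=(Y_{t,i}-k_i)/\sigma_i$. Apply the heat equation, then place one pair of derivatives $\partial_i\partial_j$ on $\Psi$ and the other on the Gaussian density:
$$S'(t)=\frac12\sum_{i,j}b_ib_j\,\partial_{k_i}^2\partial_{k_j}^2\mathbb E\Psi(Y_t)=\frac12\sum_{i,j}b_ib_j\,\mathbb E\Big[\partial_iP_j(Y_t)\frac{\zeta_i\zeta_j-\mathbb 1\{i=j\}}{\sigma_i\sigma_j}\Big].$$
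The indicator terms are nonpositive. The rest is a quadratic form of $\nabla P\preceq\mathrm{Id}$ at the vector $(b_i\zeta_i/\sigma_i)_i$. Therefore $S'(t)\le\sum_ib_i^2/(2\sigma^2)$.

Now average over $s'$, using $\mathbb E_{s'}b_i\le\upsilon$, $\mathbb E_{s'}b_i^2\le B^2\upsilon$ and Lemma B.2(2). This gives
$$\mathbb E_{Z,g}G_{s,a}(k+\sigma Z,g)^2\le R+\frac{\tau^2B^2N}{2\sigma^2}.$$
By (11), $\mathbb EQ\le27B^2\omega^{-2/3}W^2/\eta^8$. Then (10) gives $w(K')\le7B\eta^{-4}\omega^{1/3}\sqrt N$. Finally, $w(K')\le\sqrt N$ and $\omega'\ge\omega$, so this is a container. ∎

Start from $z^{[0]}=k^\circ/\sqrt N$ and $\omega_0=\sqrt{(\log n)/N}\le1$, and iterate the lemma to obtain $z^{[\ell]}$ and $\omega_\ell$. Since $\|\mathcal T\|\le1/2$, induction gives
$$\|\mathcal T^\ell z^{[0]}-z^{[\ell]}\|\le2\eta,\qquad\omega_\ell\le(7B/\eta^4)^{3/2}\,\omega_0^{3^{-\ell}}.$$
By (7), $k/\sqrt N$ is within $2m\eta+2^{1-m}$ of $\sum_{\ell<m}z^{[\ell]}$ for every $m\ge1$. Hence, by (6),
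$$\frac{w(\mathcal K)}N\le e^{\kappa I'}\Big[2^{1-m}+2m\eta+m\,(7B/\eta^4)^{3/2}\,\omega_0^{3^{-m}}\Big].$$
Choose $m$, then $\eta$, then a lower bound on $N/\log n$, so that the right side is at most $\delta$. Each choice depends only on $I$ and $\delta$. The total error is at most $5\delta$, and rescaling $\delta$ completes the proof. ∎

### B.4 Proof of Theorem 4.3 and Its Consequences

By Hoeffding's inequality, polynomially many rollouts make all estimates accurate to $\delta_0$ with probability at least $1-\alpha/2$. On this event, the mixture from any accepted run satisfies $g_e\le10\delta_0$ for all $e$. It is therefore safe in every simulator, and its reward is at least $v-10\delta_0$.

Consider the largest grid point $v\le\mathrm{OPT}(d-\delta)$. For this $v$, we have $\min_\pi\sum_eq_eg_e(\pi)\le0$ for every $q$. Let $\mathrm{err}_j\ge0$ be the suboptimality of $\pi_j$ for this minimization in round $j$. Conditionally on the past, Theorem 4.1 applied to $\mu$ and $\nu$ gives $\mathbb E\,\mathrm{err}_j\le2\delta_0+\delta_0$. By Markov's inequality, a run has $T^{-1}\sum_j\mathrm{err}_j\le6\delta_0$ with probability at least $1/2$. Some run does so with probability at least $1-\alpha/2$.

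For that run, the multiplicative-weights bound for payoffs in $[-1,1]$ gives
$$\max_e\frac1T\sum_j\hat g_e(\pi_j)\le\frac1T\sum_j\sum_eq^{(j)}_e\hat g_e(\pi_j)+\delta_0+\frac{\log(M+1)}{\delta_0T}\le7\delta_0+2\delta_0 .$$
The run is accepted, so $J_\mu(\tilde\pi)\ge\mathrm{OPT}(d-\delta)-11\delta_0$. Each planning call and rollout costs at most $\Lambda^{2N}\mathrm{poly}(n,H)=n^{O(\Gamma\log\Lambda)}\mathrm{poly}(n,H)$, which gives the running time. ∎

*Proof of Corollary 4.4.* Round each $\varepsilon(s,a)$ up to a multiple of $1/(\lambda H)$, and add the running sum to the state. If an action would push the sum above $2/\lambda$, halt instead, with cost $1$ and no further reward. The new family has $O(|\mathcal S|H)$ states and satisfies Assumption 3.1 with $I=2/\lambda$.

Halting implies $\sum_t\varepsilon(s_t,a_t)>1/\lambda$, so under $\pi$ it has probability at most $\lambda U_\xi(\pi)$. Thus $\pi$ loses at most this much reward and gains at most this much cost. Conversely, continuing a policy arbitrarily after the halt gives a true cost no higher, and a true reward no lower, than in the new family. Apply Theorem 4.3 with the costs, $d$ and $\delta$ halved. ∎

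*Infinite families.* With $M\ge\Gamma(I,\beta\delta)\log n$, the proof of Theorem 4.1 bounds twice the Rademacher average of $\mathcal K$ by $\beta\delta$. Compose with the $(1/\delta)$-Lipschitz ramp that is $0$ below $d$ and $1$ above $d+\delta$. By symmetrization and contraction, the largest excess of its population mean over its sample mean has expectation at most $\beta$. This excess is nonnegative because $0\in\mathcal K$. A policy that is safe on the sample has sample mean $0$, which proves the claim in Section 4.3.

## C Designing the Planner

We prove Lemma 4.2 with error $O(\delta)$, which suffices after rescaling. By Lemma B.1, we may assume $\mathbb E_{\bar p}\varphi_i^2\le\upsilon$ and $\sum_t\upsilon_t\le I'$. All expectations below are under $\bar p$, without killing. With $L_{t,i}=\prod_{u<t}(1+\varphi_i(x_u))$ and $f_{i,t}\in\{r_t,c_t\}$, the objective is
$$\mathbb E^\pi\sum_{t,i}w_i\,f_{i,t}(s_t,a_t)\,L_{t,i}. \tag{12}$$

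### C.1 A Smoothed Memory

Fix $\beta\in(0,1/2]$, $\Omega\ge8$ and an integer $D$, to be chosen below. Put $\ell_i(x)=\log\max(1+\varphi_i(x),\beta)$ and $X_t=\sum_{u<t}\ell(x_u)$.

Equip the torus $(\mathbb R/\Omega\mathbb Z)^N$ with its uniform probability measure. Let $F$ be the product over coordinates of the Fejér kernel
$$\sum_{|j|\le D}\Big(1-\frac{|j|}{D+1}\Big)e^{2\pi\mathrm ijy/\Omega}.$$
This kernel is a probability density, bounded by $\Omega^2/(4(D+1)y^2)$ for $|y|\le\Omega/2$. Draw $Z$ with density $F*F$ at time $0$. The policy's memory is $Y_t=X_t+Z$ modulo $\Omega$.

Let $b=e^{I'}/\delta$, and let $\psi$ be the periodic function equal to $\min(e^y,b)$ on $[-\Omega/2,\Omega/2)$.

**Lemma C.1.** *One can choose $1/\beta,\Omega,D\le(2e^{I'}/\delta)^{O(1)}$ so that $\mathbb E\max_t|L_{t,i}-\psi(Y_{t,i})|\le6\delta$ for every $i$ and every policy, including policies that observe $Z$.*

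*Proof.* Drop the index $i$. The martingale $L$ has $\mathbb EL_H^2\le e^{I'}$. Doob's inequality and $(u-b)_+\le u^2/4b$ give $\mathbb E\max_t(L_t-b)_+\le\delta$.

In one step, $\mathbb Ee^{\ell}\le1+\beta\,\mathbb P(\varphi<-1/2)\le1+4\beta\upsilon$. Also $e^{-\ell}\le1-\varphi+\varphi^2/\beta$, so $\mathbb Ee^{-\ell}\le1+\upsilon/\beta$. Thus $e^{X_t}-L_t$ is a nonnegative submartingale with final mean at most $e^{4\beta I'}-1$, and both processes $\exp(\pm X_t-\sum_{u<t}\upsilon_u/\beta)$ are supermartingales. The maximal inequalities and the bound on the kernel give
$$\mathbb P\big(\max_t(e^{X_t}-L_t)>\delta\big)\le\frac{e^{4\beta I'}-1}\delta,$$
$$\mathbb P\big(\max_t|X_t|>\Omega/4\big)\le2e^{I'/\beta-\Omega/4},\qquad \mathbb P\big(|Z|>\delta/b\big)\le\frac{2b\Omega}{(D+1)\delta}.$$
Choose $\beta$, $\Omega$ and $D$ in turn so that each bound is at most $\delta/b$.

Outside these three events, no wrap-around occurs. Since $y\mapsto\min(e^y,b)$ is $b$-Lipschitz, we then have $|\min(L_t,b)-\psi(Y_t)|\le2\delta$. This difference never exceeds $b$, so the total is at most $\delta+2\delta+3\delta$. ∎

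Replacing $L_{t,i}$ by $\psi(Y_{t,i})$ therefore changes (12) by at most $6\delta$ for every policy.

### C.2 An Exact Linear Program

Let $\mathcal G$ be the grid with $2D+1$ equally spaced points in each coordinate. Averaging over $\mathcal G$ integrates exactly every trigonometric polynomial of coordinate degree at most $2D$. In particular,
$$(F*F)(y-X)=|\mathcal G|^{-1}\sum_{u\in\mathcal G}F(y-u)F(u-X). \tag{13}$$

Introduce variables $q_t(s,a,u)\ge0$ for $u\in\mathcal G$, and set $m_t(s,a,y)=\sum_uq_t(s,a,u)F(y-u)$. Maximize
$$\sum_{t,s,a,i}w_if_{i,t}(s,a)\int m_t(s,a,y)\,\psi(y_i)\,dy$$
subject to
$$\sum_am_0(s,a,y)=\rho(s)(F*F)(y),$$
$$\sum_{a'}m_{t+1}(s',a',y)=\sum_{s,a}\bar p(s'|s,a)\,m_t\big(s,a,y-\ell(s,a,s')\big).$$
Both sides of each constraint have coordinate degree at most $D$, so it suffices to impose them on $\mathcal G$. The objective coefficients are explicit one-dimensional integrals. The program has $O(nH(2D+1)^N)$ variables and constraints.

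**Every policy gives a feasible point.** Run $\pi$ independently of $Z$, and put
$$q_t(s,a,u)=|\mathcal G|^{-1}\,\mathbb E\big[\mathbb 1\{s_t=s,a_t=a\}F(u-X_t)\big].$$
By (13), $m_t$ is the density of $(s_t,a_t,Y_t)$. The constraints hold, and the objective is the smoothed value of $\pi$.

**Every feasible point gives a policy.** Draw $Z$, and play $a$ with probability proportional to $m_t(s_t,a,Y_t)$, or arbitrarily if these all vanish. By induction on $t$, the constraints imply that $m_t$ is the density of $(s_t,a_t,Y_t)$. An optimal solution therefore yields a policy within $12\delta$ of the maximum of (12).

**Rational coefficients.** Add the valid constraints $\sum_{s,a,u}q_t(s,a,u)=1$. Round the coefficients to precision $\delta_1$, and relax the grid equations by $O(\delta_1)$ so that exact solutions remain feasible. Each residual has coordinate degree at most $D$. Its $L^1$ norm is at most its $L^2$ norm, which equals its root mean square on $\mathcal G$ and is therefore $O(\delta_1)$.

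The induced densities then differ from $m_t$ by $O(H|\mathcal S|\delta_1)$ in $L^1$. Taking $\delta_1=\delta/(bH^2|\mathcal S|)$ costs $O(\delta)$ in value. The resulting rational program can be solved in time $(2e^{I'}/\delta)^{O(N)}\mathrm{poly}(n,H)$, and the policy can be executed within the same bound. This proves Lemma 4.2. ∎
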